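\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theor]{Definition}
\newtheorem{remark}[theor]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rp}{{\rm p}}
\newcommand{\sd}{{\bf d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\nv}{\nabla^{\rm v}}
\newcommand{\nh}{\nabla^{\rm h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Reconstructing a Riemannian Manifold from a Hard-Disc Random Geometric Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $n$ points from an unknown density on an unknown closed Riemannian manifold, and join two points when their geodesic distance is at most a fixed small radius. Graph distances then carry an error that does not vanish as $n$ grows. Existing methods for removing such errors need a connection probability that varies strictly with the distance.

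We show that in every dimension $d\ge2$ the manifold can nevertheless be reconstructed in polynomial time. All latent distances are recovered with error $n^{-1+\eta}$ for any $\eta>0$. If edges are kept with probability $s$ and $ns$ grows polynomially, the error is $(ns)^{-1+\eta}$, and no estimator does better than order $(ns)^{-1}$. The same method gives a polynomial rate for every monotone connection function that is not constant at small distances, with no regularity assumption on that function.
\end{abstract}
\maketitle

\section{Introduction}

Many networks are shaped by a geometry that is not observed. A random geometric graph models this by giving each vertex $i$ a latent position $X_i$ and joining $i$ and $j$ with a probability $\rp$ that depends on their distance. The oldest and most studied case is Gilbert's \emph{hard-disc} model $\rp={\bf 1}_{[0,r]}$ \cite{Gil61,Pen03}. It is also the unweighted neighborhood graph of manifold learning.

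Huang, Jiradilok and Mossel \cite{HJM24} asked how much of an \emph{unknown} latent manifold can be inferred from one such graph, and whether this can be done efficiently. They gave an algorithm for strictly decreasing, bi-Lipschitz $\rp$. Their later papers \cite{HJM25,HJM26a} pass from ambient to geodesic distances and improve the error, but still require $\rp$ to be bi-Lipschitz near $0$. These methods estimate $\rp$ at a latent distance and then invert $\rp$.

For a step function there is nothing to invert: the exact edge probabilities say only which pairs are within distance $r$. In fact \cite{HJM24} exhibits two curves of different lengths with the same random graph, and concludes that step functions do not suffice in general. This leaves two questions about the classical model.

\medskip\noindent\textbf{Question A.} \emph{In dimension at least two, does a hard-disc graph of fixed radius determine the latent Riemannian geometry? More generally, which connection functions do?}

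\noindent\textbf{Question B.} \emph{How accurately can an efficient algorithm recover the geometry?}

\subsection{Our Results}
Let $(M,g)$ be a closed connected manifold of dimension $d\ge2$ with geodesic distance $\sd$. In the graph $G=G(n,M,\mu,\rp,s)$, the points $X_1,\dots,X_n$ are i.i.d.\ with law $\mu$, and $i,j$ are joined independently with probability $s\,\rp(\sd(X_i,X_j))$.

We assume that $M$ is smooth and that $\mu$ has a density bounded above and below. The radius $r$ is fixed and at most $0.01$ times the smaller of the injectivity radius and $\|\sec\|_\infty^{-1/2}$. A non-increasing $\rp$ has a \emph{sharp cutoff at $r$} if it is bounded below on $[0,r]$ and vanishes beyond $r$. Every step function $p{\bf 1}_{[0,r]}$ with $p>0$ is an example. Assumptions~\ref{as:M} and~\ref{as:p} give the exact conditions. The algorithms depend on the numerical parameters in these assumptions, and not otherwise on $M$, $\mu$ or $\rp$.

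\begin{theor}\label{thm:main}
Fix $\eta\in(0,1)$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Suppose that $(M,\mu)$ satisfies Assumption~\ref{as:M}, that $\rp$ has a sharp cutoff at $r$, and that $ns\ge n^\eta$. Given $G$ and $s$, the algorithm outputs a smooth Riemannian manifold $(N,\hat g)$ and points $y_1,\dots,y_n\in N$. With probability $1-n^{-\omega(1)}$ there is a diffeomorphism $F:M\to N$ such that, for
\[
\varepsilon_n=C\,(ns)^{-1+\eta},
\]
\begin{itemize}
\item $(1-\varepsilon_n)g\le F^*\hat g\le(1+\varepsilon_n)g$;
\item $\sd(F^{-1}(y_i),X_i)\le\varepsilon_n$ for every $i$;
\item $|\sd_{\hat g}(y_i,y_j)-\sd(X_i,X_j)|\le\varepsilon_n$ for every $i,j$.
\end{itemize}
\end{theor}

For the hard-disc graph itself the error is $n^{-1+\eta}$ in every dimension. By the second item, the empirical measure of the $y_i$ also recovers $\mu$ as well as the latent sample does, up to $\varepsilon_n$. The exponent $-1$ for the distances cannot be improved, even when the manifold is known.

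\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{as:M} and~\ref{as:p}, let $ns\ge1$ and let $n$ be large. Every estimator $\hat\sd$ computed from $G,M,\mu,\rp,s$ satisfies $\max_{i,j}|\hat\sd_{ij}-\sd(X_i,X_j)|\ge c/(ns)$ with probability at least $1/3$.
\end{proposition}

Our second main result removes all regularity conditions on the connection function. Assumption~\ref{as:p} holds for \emph{every} non-increasing $\rp$ that is not constant on the open interval of admissible radii. Such a function may be flat near $0$, have jumps, be singular, or have a positive floor that creates long random edges.

\begin{theor}\label{thm:all}
Under Assumptions~\ref{as:M} and~\ref{as:p}, and for $ns\ge n^\eta$, the conclusion of Theorem~\ref{thm:main} holds with $\varepsilon_n=Cn^{-c}$, where $c=c(d,\eta)>0$.
\end{theor}

\begin{remark}[On the necessity of the setting]
Both theorems fail for $d=1$. They also fail in every dimension if edges are governed by the ambient distance of an embedding: a round sphere and a non-round ellipsoid can then produce the same hard-disc graph. Appendix~\ref{app:ex} gives both examples. So the obstruction in \cite{HJM24} persists for ambient distances, and disappears for geodesic distances once $d\ge2$.
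\end{remark}

\begin{remark}[Limitations]
Unlike \cite{HJM25,HJM26a}, we bound the derivatives of the curvature and bound the density from above. The algorithm starts from a finite table that depends on the parameters but not on $n$. The table is obtained by compactness and we give no bound on its size, so we make no claim of practicality.
\end{remark}

\subsection{Related Work}
For bi-Lipschitz $\rp$ the distance error in \cite{HJM24} is $n^{-c/d}$. Up to logarithms, \cite{HJM25} obtains $(ns)^{-1/(d+2)}$ for average degree above $\sqrt n$, and \cite{HJM26a} obtains $(ns)^{-2/(d+5)}$ given a coarse clustering algorithm. See \cite{FMR25,HJM26b} for noisy distances and more general spaces. With bounds on the curvature alone, \cite{HJM25} proves a lower bound of order $n^{-6/(d+2)}/\log n$. This does not conflict with our rate, which uses higher smoothness.

For hard-disc graphs, graph distances estimate latent distances with an error that includes a term of order $r$ \cite{BSLT00,ACPV21}. Dubin, Gorski and Michelen \cite{DGM26} prove Gromov--Hausdorff convergence on a general manifold down to the percolation threshold, provided $r\to0$. On a \emph{known} space, D\'iaz, McDiarmid and Mitsche \cite{DMM18} recover positions with error of order $r$. Dani, D\'iaz, Hayes and Moore \cite{DDHM21} go below $r$ by using the known volumes of intersections of balls. We know of no earlier consistent estimator at fixed radius for an unknown metric.

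Several of our tools have classical sources. Rigidity from a single distance goes back to Beckman and Quarles \cite{BQ53}, and Mainkar and Schmidt \cite{MS19} studied it on Riemannian manifolds. We prove the special case that we need. The Pestov identity comes from tensor tomography \cite{PSU15}. Combining a one-sided length inequality with a volume inequality is a device from boundary rigidity \cite{CDS00}. Our estimator resembles maximum variance unfolding \cite{WS06}, and we compute it by a Nash--Moser iteration \cite{Hor76,Ham82}. Comparing vertices of a sparse graph through long paths appears in \cite{BCLS17}, and counting edges between clusters appears in \cite{HJM24}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Think of each edge as a string of length $r$. Starting from a rough model of $M$, we inflate the model as far as the strings allow.

\smallskip\noindent\textit{Inflation makes the strings taut.}
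Perturb the true metric by a tensor $h$ and the true positions by vectors $w_i$. Edges of length almost $r$ can hardly grow. To first order, their average change in length is a positive multiple of the change in volume, because the $w_i$ average out. The truth is a competitor, so the maximal volume is at least the true volume. Hence these edges hardly shrink either.

\smallskip\noindent\textit{Taut strings force smooth displacements.}
The $w_i$ are arbitrary, and the graph may have few short cycles. Still, following two taut edges in different directions expresses $w_i$ as an average over an open region of $M$. This shows that $w_i$ is close to $Z(X_i)$ for a smooth vector field $Z$, which is only a change of coordinates.

\smallskip\noindent\textit{One length determines the metric.}
What remains is a tensor whose integral over every geodesic segment of length $r$ is nearly zero. It must oscillate with period $r$ along geodesics. By comparing geodesics that fan out from one point, we see that it varies slowly across them. The Pestov identity shows that a tensor of low degree cannot do both.

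\smallskip
Each round of inflation is a linear program, and it improves an error $\varepsilon$ to $\varepsilon^{1+\sigma}$.

\subsection{Structure of the paper}
\begin{enumerate}
\item Section~\ref{sec:def} fixes the model and collects standard tools.
\item Sections~\ref{sec:xray} and~\ref{sec:rigid} contain the geometric estimates.
\item Section~\ref{sec:coarse} builds clusters and a rough model of $M$.
\item Section~\ref{sec:band} proves the main technical result, a stability estimate for the longest edges.
\item Section~\ref{sec:alg} gives the algorithm and proves both theorems. Section~\ref{sec:open} lists open problems.
\item The appendices contain the lower bound and the counterexamples.
\end{enumerate}

\section{Definitions and Parameters}\label{sec:def}

\subsection{Random Graph Model}
Fix $d\ge2$, $\Lambda\ge1$, positive numbers $(\Lambda_k)_{k\ge1}$, a radius $r\in(0,0.01]$ and a level $\lambda\in(0,1)$. Algorithms may read real parameters to any precision.

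\begin{assumption}[Manifold and probability measure]\label{as:M}
The manifold $(M,g)$ belongs to the class $\cM$ of smooth closed connected $d$-manifolds with
\[
|\sec|\le1,\qquad {\rm inj}\ge1,\qquad {\rm diam}\le\Lambda,\qquad |\nabla^k{\rm Rm}|\le\Lambda_k\quad(k\ge1).
\]
The density of $\mu$ with respect to normalized volume takes values in $[1/\Lambda,\Lambda]$.
\end{assumption}

After rescaling, every smooth closed connected manifold of dimension at least two lies in such a class.

\begin{assumption}[Distance-probability function]\label{as:p}
The function $\rp:[0,\infty)\to[0,1]$ is non-increasing, and
\[
\rp(r-t)\ge\lambda+t/\Lambda,\qquad \rp(r+t)\le\lambda-t/\Lambda\qquad(0<t\le r).
\]
\end{assumption}

A non-increasing $\rp$ has a \emph{sharp cutoff at $r$} if $\rp(r)\ge1/\Lambda$ and $\rp=0$ on $(r,\infty)$. Assumption~\ref{as:p} then holds with $\lambda=1/(2\Lambda)$.

Every non-increasing $\rp$ that is not constant on $(0,0.01)$ satisfies Assumption~\ref{as:p} for some $r,\lambda,\Lambda$. If $\rp$ has a jump there, let $r$ be its location and $\lambda$ its midpoint. Otherwise, by de la Vall\'ee Poussin's theorem, $\rp'(r)$ exists in $[-\infty,0)$ at some $r\in(0,0.01)$, and we take $\lambda=\rp(r)$.

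Write $\sd_{ij}=\sd(X_i,X_j)$. We generate $G$ from independent uniform variables $\mathcal U_{ij}=\mathcal U_{ji}$ on $[0,1]$, joining $i\ne j$ when $\mathcal U_{ij}<s\,\rp(\sd_{ij})$. Here $0<s\le1$ and, except in the appendices, $ns\ge n^\eta$.

\subsection{Notations}
Constants $c,C>0$ depend only on the parameters, on $\eta$, and on the number of derivatives involved. We take $n$ large. ``With high probability'' means with probability $1-n^{-\omega(1)}$.

Let $SM$ be the unit tangent bundle, $\varphi_t$ the geodesic flow and $\cX$ its generator. The measures $dx$ on $M$ and $dv$ on $S_xM$ are normalized to have mass one. Their product is preserved by $\varphi_t$. We write $|\cdot|_k$ for the $C^k$ norm and $|\cdot|_{\rm Lip}$ for the sup norm plus the Lipschitz constant. We write $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix. A symmetric tensor $f$ is identified with the function $f(v)=f(v,\dots,v)$ on $SM$, and
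\[
If=\int_0^r f\circ\varphi_t\,dt .
\]

\subsection{Additional Tools}\label{sec:tools}
We use three standard facts.

\smallskip\noindent\textit{Compactness.} Every sequence in $\cM$ has a subsequence that, after pulling back by diffeomorphisms, converges in $C^\infty$ to a member of $\cM$. This is the Cheeger--Gromov theorem \cite{Ham95}, together with the continuity of the injectivity radius in the $C^2$ topology \cite{Ehr74}. In particular $\cM$ has finitely many diffeomorphism types, and the geometric constants below are uniform over $\cM$.

\smallskip\noindent\textit{Variation of distance.} For $|h|_3\le c$ and $r/4\le\sd(x,y)\le2r$, the function $(h,x,y)\mapsto\sd_{g+h}(x,y)$ has bounded second derivatives. This follows from the geodesic equation and the implicit function theorem, since ${\rm inj}(g+h)>1/2$. Its derivative at $h=0$ in the direction $(h,w_x,w_y)$ is
\begin{equation}\label{eq:var}
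\frac12\int_0^{\sd(x,y)}h(\varphi_tv_{xy})\,dt-\ip{w_x}{v_{xy}}-\ip{w_y}{v_{yx}},
\end{equation}
where $v_{xy}\in S_xM$ points from $x$ to $y$. The same formula holds at nearby base metrics.

\smallskip\noindent\textit{Matrix Bernstein inequality} \cite{Tro12}. Let $Y_j$ be independent symmetric $k\times k$ matrices with $\|Y_j\|\le L$ and $\|\sum_j\mathbb EY_j^2\|\le L$. Then, for $0<t\le1$,
\begin{equation}\label{eq:bern}
\mathbb P\Big\{\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|\ge t\Big\}\le2k\exp(-ct^2/L).
\end{equation}

\section{Integrals over segments of length $r$}\label{sec:xray}
The goal of this section is to show that $If$ controls $f$.

\begin{lemma}\label{lem:xray}
If $M\in\cM$ and $f$ is a smooth symmetric tensor of degree at most $3$, then $\|f\|\le C|If|_2$.
\end{lemma}

\begin{proof}
Let $\nh$ and $\nv$ be the horizontal and vertical gradients on $SM$, both with values in $v^\perp$. Let $\mathcal R$ be the operator $z\mapsto {\rm Rm}(z,v)v$, whose norm is at most $1$. By \cite[Lemma 2.1 and Proposition 2.2]{PSU15}, we have $\cX\nv=\nv\cX-\nh$ and the Pestov identity
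\[
\|\nv\cX f\|^2=\|\cX\nv f\|^2-(\mathcal R\nv f,\nv f)+(d-1)\|\cX f\|^2 .
\]
Substituting the first formula into the second and dropping $-\|\nh f\|^2$ gives
\begin{equation}\label{eq:pestov}
(d-1)\|\cX f\|^2\le2\|\nv\cX f\|\,\|\nh f\|+\|\nv f\|^2 .
\end{equation}
On each sphere $S_xM$, the functions $f$ and $\cX f$ are polynomials of degree at most $3$ and $4$. Spherical harmonics of degree $k$ have eigenvalue $k(k+d-2)\le k^2(d-1)$. Hence
\begin{equation}\label{eq:vert}
\|\nv f\|\le3\sqrt{d-1}\,\|f\|,\qquad\|\nv\cX f\|\le4\sqrt{d-1}\,\|\cX f\|.
\end{equation}

It remains to bound $\nh f$. Choose an integer multiple $L$ of $r$ in $[1,1.01]$. Since $f\circ\varphi_r-f=\cX If$, telescoping gives $|f\circ\varphi_L-f|_1\le C|If|_2$. For $z\perp v$, let $Y$ be the Jacobi field along the geodesic of $v$ with $Y(0)=0$ and $Y'(0)=z$. The chain rule reads
\[
\ip{\nv(f\circ\varphi_L)(v)}{z}=\ip{\nh f(\varphi_Lv)}{Y(L)}+\ip{\nv f(\varphi_Lv)}{Y'(L)} .
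\]
Rauch's theorem gives $|Y(L)|\ge|z|\sin L$, and the Jacobi equation gives $|Y'(L)|\le|z|\cosh L$. Choose $z$ so that $Y(L)$ is parallel to $\nh f(\varphi_Lv)$, and take $L^2$ norms. As $(1+\cosh L)/\sin L<4$, we obtain
\[
\|\nh f\|\le4\|\nv f\|+C|If|_2 .
\]
With \eqref{eq:pestov} and \eqref{eq:vert}, this yields $\|\cX f\|^2\le(96\|f\|+C|If|_2)\|\cX f\|+9\|f\|^2$. Thus $\|\cX f\|\le99\|f\|+C|If|_2$. Finally, $\|f\circ\varphi_t-f\|\le t\|\cX f\|$, so
\[
\|f-r^{-1}If\|\le\tfrac r2\|\cX f\|\le\tfrac12\|f\|+C|If|_2 .\qedhere
\]
\end{proof}

\section{Broken geodesics and exact rigidity}\label{sec:rigid}
This section introduces a smoothing device and uses it to treat the case of exact data.

Let $t,t'\in[r/2,r]$. A \emph{broken geodesic} from $x$ is a pair $(v,v')$ with $v\in S_xM$ and $v'\in S_yM$, where $y=\exp_x(tv)$. Its endpoint is $z=\exp_y(t'v')$.

\begin{lemma}\label{lem:broken}
Let $\Psi(v,v')$ be smooth and supported in $\{|\ip{\varphi_tv}{v'}|\le1-c\}$. There is a smooth kernel $\sK$ on $M\times M$, vanishing on the diagonal, such that
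\[
\iint\Psi(v,v')f(z)\,dv'\,dv=\int\sK(x,z)f(z)\,dz
\]
for all $x$ and all bounded measurable $f$. The derivatives of $\sK$ are bounded in terms of $c$ and those of $\Psi$, uniformly in $t,t'$ and $M\in\cM$. The same holds when $f$ is a tensor field and $\Psi$ is a linear map from tensors at $z$ to tensors at $x$.
\end{lemma}

\begin{proof}
We claim that for fixed $x$ the map $(v,v')\mapsto z$ is a submersion wherever $v'\ne\pm\varphi_tv$. Varying $v'$ moves $z$ in all directions tangent to the sphere of radius $t'$ about $y$. Varying $v$ moves $y$ in all directions orthogonal to $\varphi_tv$, and one of these has a nonzero component along $v'$. Since $\sd(y,z)=t'$ is fixed, \eqref{eq:var} shows that $z$ then has a nonzero velocity normal to that sphere. This proves the claim.

The push-forward of a smooth compactly supported density under a submersion is smooth, and it depends smoothly on parameters. The bounds are uniform by compactness. Finally, $z=x$ forces $v'=-\varphi_tv$, which lies outside the support of $\Psi$.
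\end{proof}

For $\kappa\in C_c^\infty(-1,1)$, define
\[
\Pi f(u)=\int_{S_xM}\kappa(\ip uv)f(v)\,dv\qquad(u\in S_xM).
\]
By the Funk--Hecke formula, $\Pi$ acts on spherical harmonics of degrees $0,1,2$ by three scalars, which are linearly independent functionals of $\kappa$. We fix $\kappa$ so that all three equal $1$. Then $\Pi f=f$ for tensors of degree at most $2$.

\begin{proposition}\label{prop:rigid}
Let $M,M'\in\cM$, and let $F:M\to M'$ be a homeomorphism such that
\[
(\sd(x,y)-r)(\sd'(Fx,Fy)-r)\ge0\qquad\text{for all }x,y.
\]
Then $F$ is an isometry.
\end{proposition}

\begin{proof}
In this proof constants may depend on $F$. A pair at distance $r$ is a limit of closer pairs and also of farther pairs. So $F$ and $F^{-1}$ preserve the distance $r$, and hence they preserve balls of radius $r$.

\step{Step 1. $F$ is bi-Lipschitz.}
For small $t$, let $o_t(x)=\max\{\sd'(Fx,Fy):\sd(x,y)\le t\}$. This tends to $0$ uniformly as $t\to0$. Fix $x$ and a point $y$ attaining the maximum. By \eqref{eq:var} and polar coordinates, the symmetric difference of the $r$-balls about $Fx$ and $Fy$ has volume at least $c\,o_t(x)$. It is contained in the image under $F$ of $\{z:|\sd(x,z)-r|\le t\}$. Integrating in $x$ and using Fubini's theorem gives
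\begin{equation}\label{eq:avg}
\int o_t(x)\,dx\le Ct .
\end{equation}

Now let $z=\exp_x(rv)$. Some point within distance $t$ of $z$ is at distance exactly $r$ from $y$, so $|\sd'(Fy,Fz)-r|\le o_t(z)$. If the directions from $Fx$ to $Fy$ and to $Fz$ have inner product at least $1/2$, then \eqref{eq:var} gives $|\sd'(Fy,Fz)-r|\ge o_t(x)/4$. The map sending $v$ to the direction from $Fx$ to $Fz$ is a homeomorphism $SM\to SM'$, and is therefore uniformly continuous. Hence
\[
o_t(x)\le4\,o_t(\exp_x(rv))
\]
for all $v$ in a spherical cap whose radius is independent of $x$ and $t$.

Applying this twice, we get $o_t(x)\le16\,o_t(z)$ at the endpoints $z$ of a set of broken geodesics of measure at least $c$. Take a cutoff $\Psi$ that removes only a set of nearly collinear pairs of measure at most $c/2$. Lemma~\ref{lem:broken} and \eqref{eq:avg} give $o_t(x)\le C\int o_t\le Ct$. The same argument applies to $F^{-1}$.

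\step{Step 2. The pulled-back metric is smooth.}
By Rademacher's theorem, $Q_x=(DF_x^*DF_x)^{-1}$ is defined almost everywhere. It is bounded above and below. Put $Q(v)=\ip{Q_xv}{v}=|(DF_x^*)^{-1}v|^2$.

Suppose that $F$ is differentiable at $x$ and at $y=\exp_x(rv)$. The function $\sd'(F\cdot,F\cdot)$ is constant on the hypersurface $\{\sd=r\}$ of $M\times M$. Its gradient at $(x,y)$ is therefore a multiple $\zeta$ of the gradient $(-v,\varphi_rv)$ of $\sd$. By the chain rule, $\zeta v=DF_x^*u$ and $\zeta\varphi_rv=DF_y^*u'$ for unit vectors $u,u'$. So $Q(v)=\zeta^{-2}=Q(\varphi_rv)$.

Thus $Q=Q\circ\varphi_r$ almost everywhere. Since also $Q=\Pi Q$, almost everywhere we have
\[
Q(u)=\iint\kappa(\ip uv)\,\kappa(\ip{\varphi_rv}{v'})\,Q(\varphi_rv')\,dv'\,dv .
\]
By Lemma~\ref{lem:broken}, $Q$ has a smooth version. Let $\tilde g=\ip{Q^{-1}\cdot}{\cdot}$. The bi-Lipschitz map $F:(M,\tilde g)\to M'$ has an isometric differential almost everywhere, so it preserves distances.

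\step{Step 3. Conclusion.}
The tensor $\cX Q$ has degree $3$, and $I\cX Q=Q\circ\varphi_r-Q=0$. By Lemma~\ref{lem:xray}, $Q$ is constant along geodesics of $g$. Let $\rho^2$ be the maximum of $Q$ on $SM$, and take a geodesic on which it is attained. Its velocity is at all times an eigenvector of $Q_x$ with eigenvalue $\rho^2$. A segment of $g$-length $r$ therefore has $\tilde g$-length $r/\rho$. Its endpoints are at $\tilde g$-distance $r$, so $\rho\le1$. Hence $\tilde g\ge g$, which says that $F^{-1}$ is $1$-Lipschitz. By symmetry so is $F$. Finally, $F$ is smooth by the Myers--Steenrod theorem.
\end{proof}

\section{From clusters to a rough model}\label{sec:coarse}
In this section we approximate $M$ to any fixed accuracy. We use only Assumptions~\ref{as:M} and~\ref{as:p}.

\subsection{Finding clusters}
\begin{proposition}\label{prop:cluster}
There are $\nu\ge1$ and $\beta_0\in(0,1/2]$, depending only on $d$ and $\eta$, with the following property. Put $\tau=n^{-\beta_0}$. In polynomial time one can compute a pseudometric $\varrho$ on $[n]$ and a graph $G^\sharp$ on $[n]$ such that, with high probability,
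\begin{itemize}
\item[(a)] the sample is $\tau$-dense in $M$, and $c\,\sd_{ij}^\nu-\tau\le\varrho_{ij}\le C\sd_{ij}+\tau$ for all $i,j$;
\item[(b)] $G^\sharp$ contains every pair with $\sd_{ij}\le r-\tau$ and no pair with $\sd_{ij}\ge r+\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $P_x=\rp(\sd(x,\cdot))$, and let $\mathcal P$ be the operator on $L^2(\mu)$ with this kernel. Let $k=\lceil6/\eta\rceil$, and let $W$ be the kernel of $\mathcal P^k$.

\step{Step 1. $W$ separates points.}
Write $\rp=\int_0^1{\bf 1}\{\rp>u\}\,du$. This expresses $|P_x-P_y|$ as a mixture of indicators of sets $B(x,t)\triangle B(y,t)$. By volume comparison, each of these has volume at most $C\sd(x,y)$. By Assumption~\ref{as:p}, the radii $t\in[r/2,r]$ have total weight at least $r/(2\Lambda)$. For such $t$, the set $B(x,t)\setminus B(y,t)$ contains a ball of radius $\min\{\sd(x,y),t\}/2$. Indeed, if the two balls meet, we may center it on the geodesic from $y$ prolonged beyond $x$. Therefore
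\begin{equation}\label{eq:L1}
c\,\sd(x,y)^d\le\|P_x-P_y\|_{L^1(\mu)}\le C\sd(x,y).
\end{equation}
In particular $W$ is Lipschitz.

Let $f=P_x-P_y$ and $b=\|f\|$, with norms taken in $L^2(\mu)$. Let $\psi$ be the difference of the $\mu$-normalized indicators of $B(x,\rho)$ and $B(y,\rho)$. Then $\|\mathcal P\psi-f\|\le C\sqrt\rho$ and $\|\psi\|\le C\rho^{-d/2}$. Taking $\rho=cb^2$ gives $b^2/2\le\ip{\mathcal P\psi}{f}\le Cb^{-d}\|\mathcal Pf\|$. Jensen's inequality for the spectral measure of $f$ gives $\|\mathcal P^{k-1}f\|/b\ge(\|\mathcal Pf\|/b)^{k-1}$. Since $\mathcal P^{k-1}f=W(x,\cdot)-W(y,\cdot)$, there is $\nu=\nu(d,k)\ge1$ with
\begin{equation}\label{eq:sep}
c\,\sd(x,y)^\nu\le|W(x,\cdot)-W(y,\cdot)|_0\le C\sd(x,y).
\end{equation}

\step{Step 2. Walks estimate $W$.}
Let $A$ be the adjacency matrix. Put $B=A/(ns)$, $\bar B=\mathbb E[B\mid X]$ and $\Delta=B-\bar B$. By \eqref{eq:bern} and its scalar case, with high probability
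\[
\|\Delta\|\le n^{-\eta/3},\qquad\max_{i,j}|(\Delta\bar B)_{ij}|\le n^{-1-\eta/3},
\]
and the absolute row sums of $\Delta$ and $\bar B$ are at most $3$. Expand $(\bar B+\Delta)^k$ into words. The entries of $\Delta^k$ are at most $n^{-2}$. Each word that uses both letters contains $\Delta\bar B$ or $\bar B\Delta$, so its entries are $O(n^{-1-\eta/3})$. Hoeffding's inequality, applied once for each power, gives $n(\bar B^k)_{ij}=W(X_i,X_j)+O(n^{-1/3})$. Hence $n(B^k)_{ij}=W(X_i,X_j)+O(n^{-\eta/3})$.

With high probability the sample is $n^{-1/(2d)}$-dense. Setting $\alpha=\eta/(6d)$, we obtain
\[
\varrho_{ij}:=n\max_l|(B^k)_{il}-(B^k)_{jl}|=|W(X_i,\cdot)-W(X_j,\cdot)|_0+O(n^{-2\alpha}).
\]
With \eqref{eq:sep}, this proves (a) for $\beta_0=\alpha/(2\nu)$.

\step{Step 3. Counting edges between clusters.}
The cluster $S_i=\{j:\varrho_{ij}\le n^{-\alpha}\}$ has latent radius $O(n^{-\alpha/\nu})=o(\tau)$. It contains every $j$ with $\sd_{ij}\le cn^{-\alpha}$, so $|S_i|\ge cn^{1-\eta/6}$ with high probability. By the bound on $\|\Delta\|$, the number
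\[
\frac{{\bf 1}_{S_i}^{\sf T}A\,{\bf 1}_{S_j}}{s|S_i||S_j|}
\]
differs from the average of $\rp(\sd_{ll'})$ over $S_i\times S_j$ by $O(n^{-\eta/6})=o(\tau)$. Join $i$ and $j$ in $G^\sharp$ when this number exceeds $\lambda$. Assumption~\ref{as:p} gives (b).
\end{proof}

\subsection{Looking up a model}
By the Nash--Tognoli theorem, each of the finitely many diffeomorphism types in $\cM$ is represented by a nonsingular compact real algebraic set $N\subset(-1,1)^\ell$. We may take it to be defined over the real algebraic numbers. Fix these representatives and a common $\ell$. Norms on $N$ refer to the induced Euclidean metric.

\begin{definition}
A \emph{state} consists of one of these manifolds $N$, points $y_1,\dots,y_n\in N$, and a metric $\hat g$ on $N$. The metric is the restriction of a trigonometric polynomial on $\R^\ell$ with values in the symmetric matrices.
\end{definition}

\begin{lemma}\label{lem:init}
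For every $K$ there is $C_0$ with the following property. For every $\varepsilon_0>0$ there is a polynomial-time algorithm which, for large $n$ and on the event of Proposition~\ref{prop:cluster}, outputs a state such that some diffeomorphism $F_0:M\to N$ satisfies
\[
|F_0^*\hat g-g|_0\le\varepsilon_0,\qquad\max_i\sd(F_0^{-1}y_i,X_i)\le\varepsilon_0,\qquad|\hat g|_K+|F_0|_{K+1}+|F_0^{-1}|_{K+1}\le C_0 .
\]
\end{lemma}

\begin{proof}
Fix a small rational $t>0$. Choose a maximal ordered set of vertices, called centers, with pairwise values $\varrho\ge t$. By Proposition~\ref{prop:cluster}(a), their number is bounded in terms of $t$. Assign each vertex to a center with $\varrho<t$. That center lies within latent distance $Ct^{1/\nu}$.

The \emph{signature} consists of the restriction of $G^\sharp$ to the centers and the rounded values $\bar\varrho_{ab}=t\lfloor\varrho_{ab}/t\rfloor$. There are finitely many possible signatures. A \emph{realization} of a signature is a manifold in $\cM$ with a $Ct^{1/\nu}$-dense family of points $(x_a)$ such that
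\begin{itemize}
\item[(i)] $c\,\sd(x_a,x_b)^\nu-2t\le\bar\varrho_{ab}\le C\sd(x_a,x_b)+2t$;
\item[(ii)] adjacent centers are at distance at most $r+t$, and distinct non-adjacent centers are at distance at least $r-t$.
\end{itemize}
The true manifold with the latent centers is a realization.

Given $\varepsilon'>0$, we claim that the following holds for small $t$. Any two realizations $(M,x_a)$ and $(M',x_a')$ of one signature admit a diffeomorphism $\Phi:M\to M'$ with
\[
|\Phi^*g'-g|_{K+1}\le\varepsilon',\qquad\max_a\sd'(\Phi x_a,x_a')\le\varepsilon'.
\]
Suppose not, and take counterexamples with $t\to0$. Along a subsequence, both manifolds converge smoothly, and the sets $\{(x_a,x'_a)\}$ converge in the Hausdorff sense to a closed set $\Gamma$ in the product of the limits. By density, $\Gamma$ projects onto both factors. By (i), two points of $\Gamma$ have the same first coordinate exactly when they have the same second coordinate. So $\Gamma$ is the graph of a homeomorphism. By (ii) and Proposition~\ref{prop:rigid}, it is the graph of an isometry. Composing this isometry with the diffeomorphisms that realize the convergence gives $\Phi$, a contradiction.

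By compactness, every $M'\in\cM$ has a diffeomorphism $F'$ onto its representative $N$ with $|F'|_{K+1}+|F'^{-1}|_{K+1}\le C$. For each signature that has a realization, fix one realization $(M',x_a')$. Store in a table the manifold $N$, a rational trigonometric polynomial within $\varepsilon'$ of $F'_*g'$ in $C^K$, and points within $\varepsilon'$ of the $F'(x'_a)$. The table is finite and independent of $n$.

The algorithm looks up the observed signature and places each vertex at the stored position of its center. For small $\varepsilon'$ and $t$, the map $F_0=F'\circ\Phi$ has the stated properties.
\end{proof}

\section{Stability of the longest edges}\label{sec:band}
We treat the two theorems together. Define a graph $H$ and parameters $\beta,\delta,q$ as follows:
\[
\begin{array}{l|cccc}
&H&\beta&\delta&q\\\hline
\text{Theorem~\ref{thm:main}}&G&\eta^2/2&n^\beta/(ns)&s/\Lambda\\
\text{Theorem~\ref{thm:all}}&G^\sharp&\beta_0&n^{-\beta}&1
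\end{array}
\]
Write $i\sim j$ if $r-2\delta\le\sd_{ij}\le r-\delta$ and $\mathcal U_{ij}<q$. This relation is used only in the analysis. In both cases, on the event of Proposition~\ref{prop:cluster},
\begin{equation}\label{eq:H}
i\sim j\ \Longrightarrow\ ij\in H\ \Longrightarrow\ \sd_{ij}\le r+\delta .
\end{equation}
Put
\[
m=\lfloor n/(3\Lambda)\rfloor,\qquad D=mq\delta,\qquad\gamma=n^{-\beta/(4d)}.
\]
Then $D\ge cn^\beta$ and $1/n\le\delta\le n^{-\beta}\le\gamma$. For $i\sim j$, let $v_{ij}\in S_{X_i}M$ point toward $X_j$.

The goal of this section is the following estimate. It holds simultaneously for all perturbations, so it may be applied to ones computed from the graph.

\begin{proposition}\label{prop:stable}
With high probability the following holds for every $\theta\in[\gamma,1]$, every smooth symmetric $2$-tensor $h$ with $|h|_4\le1$, and all $w_i\in T_{X_i}M$ with $|w_i|\le1$. Suppose that $\int\tr h\,dx\ge-\theta$ and
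\[
u_{ij}:=\tfrac12Ih(v_{ij})-\ip{w_i}{v_{ij}}-\ip{w_j}{v_{ji}}\le\theta\qquad\text{whenever }i\sim j.
\]
Then there is a smooth vector field $Z$ with $|Z|_k\le C_k(1+|h|_k)$ for all $k$, and
\[
\|h+\mathcal L_Zg\|+\max_i|w_i-Z(X_i)|\le C\theta^{1/(4d)} .
\]
\end{proposition}

\subsection{Basic events}
The measure $\mu$ is a mixture in which the uniform measure has weight $1/\Lambda$. Condition on the mixture labels. With high probability there are disjoint sets $U,V$ of $m$ vertices each whose positions are independent and uniform.

In polar coordinates $y=\exp_x(tv)$, write $dy=J(x,y)\,dt\,dv$. For $t\in[r/2,r]$, the Jacobian $J$ lies between positive constants. It is symmetric in $x$ and $y$, by the Wronskian identity for Jacobi fields. Define
\[
\omega_{ij}=\omega_{ji}=\frac{{\bf 1}\{i\sim j\}}{D\,J(X_i,X_j)}\le\frac CD .
\]
Fix an even, nonnegative, nonzero $\chi\in C_c^\infty(-1,1)$, and recall $\kappa$ from Section~\ref{sec:rigid}. Define symmetric operators on vector fields and on functions over $U$ by
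\begin{align*}
(Tw)_i&=d\sum_{j\in V}\sum_{l\in U}\omega_{ij}\omega_{jl}\,\kappa(\ip{v_{ji}}{v_{jl}})\ip{w_l}{v_{lj}}\,v_{ij},\\
(T_0f)_i&=\sum_{j\in V}\sum_{l\in U}\omega_{ij}\omega_{jl}\,\chi(\ip{v_{ji}}{v_{jl}})f_l .
\end{align*}

\begin{lemma}\label{lem:events}
With high probability the following statements hold.
\begin{itemize}
\item[(a)] For $S\in\{U,V\}$, every $i\in[n]$, and all Lipschitz $\psi$ on $S_{X_i}M$ or on $M$, respectively,
\[
\Big|\sum_{j\in S}\omega_{ij}\psi(v_{ij})-\int\psi\,dv\Big|\le C\gamma|\psi|_{\rm Lip},\qquad
\Big|\frac1m\sum_{j\in S}\psi(X_j)-\int\psi\,dx\Big|\le C\gamma|\psi|_{\rm Lip}.
\]
\item[(b)] There is a smooth kernel $\sK$ with $|\sK|_k\le C_k$ and $\|T-\frac1m(\sK(X_i,X_l))_{i,l\in U}\|\le C\gamma$.
\item[(c)] For a constant $k_0$ and all $f$, we have $\max_{i\in U}|(T_0^{k_0}f)_i|\le\frac Cm\sum_{l\in U}|f_l|$.
\end{itemize}
\end{lemma}

\begin{proof}
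(a) Condition on $X_i$, and split $S_{X_i}M$ into $O(\gamma^{1-d})$ cells of diameter at most $\gamma$. For each cell $\Sigma$, the sum $\sum_{j\in S}\omega_{ij}{\bf 1}\{v_{ij}\in\Sigma\}$ has independent terms bounded by $C/D$. Its mean is the measure of $\Sigma$, up to $1/m$. By \eqref{eq:bern}, with high probability all these sums are within $D^{-1/3}$ of their means. The total error is at most $C(\gamma+\gamma^{1-d}D^{-1/3})|\psi|_{\rm Lip}\le C\gamma|\psi|_{\rm Lip}$. The second bound follows in the same way, with $O(\gamma^{-d})$ cells and deviations $m^{-1/3}$.

(b) Condition on the positions in $U$. Write $T=\sum_{j\in V}Y_j$, where the $Y_j$ are independent symmetric block matrices. Their diagonal blocks vanish because $\kappa(1)=0$. For $i\neq l$ with $X_i=x$ and $X_l=z$, the $(i,l)$ block of $\mathbb ET$ is $\sK(x,z)/m$, where
\[
\sK(x,z)=\frac d{\delta^2}\int\frac{\kappa(\ip{v_{yx}}{v_{yz}})\,v_{xy}\otimes v_{zy}}{J(x,y)J(y,z)}\,dy .
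\]
The integral is over those $y$ whose distances to $x$ and $z$ both lie in $[r-2\delta,r-\delta]$. Integrate against a test field in $z$ and use polar coordinates twice. This shows that $\sK$ is almost everywhere the average, over $t,t'\in[r-2\delta,r-\delta]$, of kernels from Lemma~\ref{lem:broken}. So it has a version that is smooth with uniform bounds and vanishes on the diagonal.

Let $Y_j'=Y_j{\bf 1}\{\sum_{l\in U}\omega_{jl}\le2\}$. By (a), $Y_j'=Y_j$ for all $j$ with high probability. Also $\|Y_j\|\le Cn$ always. So, by Markov's inequality, with high probability the truncation changes the conditional mean of $T$ by $n^{-\omega(1)}$.

The norms of the blocks in row $i$ of $Y'_j$ sum to at most $C\omega_{ij}\le C/D$. Hence $\|Y_j'\|\le C/D$, and the corresponding row sum of $(Y_j')^2$ is at most $C\omega_{ij}/D$. Since $\sum_j\mathbb E\omega_{ij}=1$, we get $\|\sum_j\mathbb E(Y_j')^2\|\le C/D$. Now apply \eqref{eq:bern} with $t=\gamma$.

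(c) The proof of (b) also gives $T_0=\bar T+\Delta_0$, where $\bar T$ has entries $O(1/m)$ and $\|\Delta_0\|\le C\gamma$. By (a), all three matrices have bounded absolute row and column sums. Choose a constant $k_0$ with $\gamma^{k_0}\le1/n$. Every term on the right side of
\[
T_0^{k_0}=\Delta_0^{k_0}+\sum_{k<k_0}\Delta_0^k\,\bar T\,T_0^{k_0-1-k}
\]
then has entries $O(1/m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}
We work on the event of Lemma~\ref{lem:events}. Put $a=\frac12Ih$.

\step{Step 1. Most constraints are nearly tight.}
By Lemma~\ref{lem:events}(a), $\sum_{j\in S}\omega_{ij}v_{ij}=O(\gamma)$ for all $i$ and $S\in\{U,V\}$. Since $\omega$ is symmetric, for $S,S'\in\{U,V\}$ we get
\[
\frac1m\sum_{i\in S,\,j\in S'}\omega_{ij}u_{ij}=\int_{SM}a+O(\gamma)=\frac r{2d}\int\tr h\,dx+O(\gamma)\ge-C\theta .
\]
The hypothesis $u_{ij}\le\theta$ gives $|u_{ij}|\le2\theta-u_{ij}$. Therefore
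\begin{equation}\label{eq:tight}
\frac1m\sum_{i\in S,\,j\in S'}\omega_{ij}|u_{ij}|\le C\theta .
\end{equation}

\step{Step 2. Construction of $Z$.}
We have $d\int\ip wv\,v\,dv=w$, and $\Pi$ fixes linear functions. So for $i\in U$ and $j\in V$ with $i\sim j$, Lemma~\ref{lem:events}(a) gives
\begin{align*}
w_i&=d\sum_{j'\in V}\omega_{ij'}\ip{w_i}{v_{ij'}}v_{ij'}+O(\gamma),\\
\ip{w_j}{v_{ji}}&=\sum_{l\in U}\omega_{jl}\,\kappa(\ip{v_{ji}}{v_{jl}})\ip{w_j}{v_{jl}}+O(\gamma).
\end{align*}
In the first line, substitute $\ip{w_i}{v_{ij}}=a(v_{ij})-u_{ij}-\ip{w_j}{v_{ji}}$. Then use the second line, and make the same substitution for the pair $(j,l)$. Since $v_{ji}$ is within $O(\delta)$ of $-\varphi_rv_{ij}$, we arrive at
\[
w_i=Z_1(X_i)+(Tw)_i+{\rm err}_i,\qquad Z_1(x)=d\int_{S_xM}\big(a(v)-\Pi a(-\varphi_rv)\big)v\,dv .
\]
By \eqref{eq:tight}, the mean of $|{\rm err}_i|$ over $U$ is at most $C\theta$. Define
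\[
Z(x)=Z_1(x)+\frac1m\sum_{l\in U}\sK(x,X_l)w_l,\qquad e_i=w_i-Z(X_i)\quad(i\in[n]).
\]
Then $|Z|_k\le C_k(1+|h|_k)$. Lemma~\ref{lem:events}(b) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mean}
\frac1m\sum_{i\in U}|e_i|\le C\theta .
\end{equation}

\step{Step 3. The metric.}
Put
\[
b(v)=\tfrac12I(h+\mathcal L_Zg)(v)=a(v)-\ip Zv+\ip Z{\varphi_rv}.
\]
Then $|b|_4\le C$, and for $i\sim j$,
\begin{equation}\label{eq:ue}
u_{ij}=b(v_{ij})-\ip{e_i}{v_{ij}}-\ip{e_j}{v_{ji}}+O(\delta).
\end{equation}
By \eqref{eq:tight} and \eqref{eq:mean}, $\frac1m\sum_{i,j\in U}\omega_{ij}|b(v_{ij})|\le C\theta$. Lemma~\ref{lem:events}(a) turns this into $\int_{SM}|b|\le C\theta$. Since $b$ is Lipschitz and $\dim SM=2d-1$, it follows that $|b|_0\le C\theta'$, where $\theta'=\theta^{1/(2d)}$. Lemma~\ref{lem:xray} and interpolation give
\[
\|h+\mathcal L_Zg\|\le C|b|_2\le C|b|_0^{1/2}|b|_4^{1/2}\le C\theta^{1/(4d)} .
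\]

\step{Step 4. Every vertex.}
By \eqref{eq:ue} and the hypothesis, $(-\ip{e_i}{v_{ij}})_+\le C\theta'+|e_j|$ whenever $i\sim j$. For any vector $e$ and any unit vector $v_0$, both $\int(-\ip ev)_+\,dv$ and $\int\chi(\ip{v_0}v)(-\ip ev)_+\,dv$ are at least $c|e|$. So Lemma~\ref{lem:events}(a) gives, for all $i\in[n]$, $S\in\{U,V\}$ and $v_0\in S_{X_i}M$,
\begin{equation}\label{eq:pin}
|e_i|\le C\theta'+C\sum_{j\in S}\omega_{ij}|e_j|,\qquad
|e_i|\le C\theta'+C\sum_{j\in S}\omega_{ij}\chi(\ip{v_0}{v_{ij}})|e_j| .
\end{equation}
Apply the first inequality at $i\in U$ with $S=V$. Apply the second at each of its neighbors $j\in V$, with $S=U$ and $v_0=v_{ji}$. The function $f_i=|e_i|$ on $U$ then satisfies $f\le C\theta'+CT_0f$. Iterating $k_0$ times, and using Lemma~\ref{lem:events}(c) and \eqref{eq:mean}, gives $\max_Uf\le C\theta'$. The first inequality in \eqref{eq:pin}, with $S=U$, extends this bound to all $n$ vertices. \qed

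\section{The algorithm \textup{\texttt{inflate}} and Proof of Theorems~\ref{thm:main} and~\ref{thm:all}}\label{sec:alg}
Put $\sigma=\beta/(32d^2)$. We choose a large integer $K$, then a large constant $C_1$, and then a small $\varepsilon_0>0$.

\subsection{The algorithm}
Start from the state given by Lemma~\ref{lem:init}, and set $\varepsilon=\varepsilon_0$. While $\varepsilon\ge\delta/\gamma$, perform the following round.

\begin{enumerate}
\item \emph{Variables.} Let $R=\varepsilon^{-4/K}$. The first variable is a real symmetric matrix-valued trigonometric polynomial $\dot g$ with frequencies $|\xi|\le R$. The entries of its sine and cosine coefficients at $\xi$ are bounded in absolute value by $C_1\min\{\varepsilon,\varepsilon^{-1}|\xi|^{-K}\}$. The other variables are vectors $z_i\in T_{y_i}N$, whose coordinates in an orthonormal basis are bounded in absolute value by $C_1\varepsilon$.
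\item \emph{Constraints.} For each edge $ij\in H$ with $\sd_{\hat g}(y_i,y_j)\ge r/2$, require
\[
\sd_{\hat g}(y_i,y_j)+L_{ij}(\dot g,z_i,z_j)\le r+\delta+\varepsilon^{3/2}.
\]
Here $L_{ij}$ is the linear form \eqref{eq:var} for the metric $\hat g$ and the points $y_i,y_j$.
\item \emph{Objective.} Maximize the linearized gain in volume, $\frac12\int_N\tr_{\hat g}\dot g\;d\!\vol_{\hat g}$.
\item \emph{Update.} Replace $\hat g$ by $\hat g^+=\hat g+\dot g$. Replace $y_i$ by the point $y_i^+\in N$ nearest to $y_i+z_i$. Replace $\varepsilon$ by $\varepsilon^{1+\sigma}$.
\end{enumerate}
The output is the last state.

\subsection{Analysis of one round}
\begin{definition}
Let $F_0$ be as in Lemma~\ref{lem:init}. For $\varepsilon\le\varepsilon_0$, a state is \emph{$\varepsilon$-accurate} if some diffeomorphism $F:M\to N$ satisfies
\[
|F^*\hat g-g|_0\le\varepsilon,\quad\max_i\sd(F^{-1}y_i,X_i)\le\varepsilon,\quad|\hat g|_K+|F|_{K+1}\le\varepsilon^{-1},\quad|F-F_0|_4\le\varepsilon_0^{1/2}-\varepsilon^{1/2}.
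\]
\end{definition}

The initial state is $\varepsilon_0$-accurate once $\varepsilon_0\le1/C_0$. For small $\varepsilon_0$, the last condition keeps $|F|_4$ and $|F^{-1}|_4$ bounded in terms of $C_0$.

We use the standard calculus of $C^k$ norms on a compact manifold \cite[Appendix A]{Hor76}, \cite{Ham82}.
\begin{itemize}
\item \emph{Interpolation:} $|f|_j\le C|f|_0^{1-j/K}|f|_K^{j/K}$, and $|f|_0\le C\|f\|^{1-\vartheta}|f|_K^{\vartheta}$ with $\vartheta=d/(2K+d)$.
\item \emph{Tame bounds:} for diffeomorphisms that are bounded in $C^1$ together with their inverses,
\begin{gather*}
|F^{-1}|_k\le C(1+|F|_k),\qquad|F\circ\Phi|_k\le C(1+|F|_k+|\Phi|_k),\\
|F^*f|_k\le C(|f|_k+|f|_1|F|_{k+1}).
\end{gather*}
\item \emph{Smoothing:} there are operators $\mathcal S_R$ with $|\mathcal S_RZ|_j\le C|Z|_j$, $|\mathcal S_RZ|_{K+1}\le CR|Z|_K$ and $|Z-\mathcal S_RZ|_1\le CR^{1-K}|Z|_K$.
\end{itemize}

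\begin{lemma}\label{lem:round}
Assume \eqref{eq:H} and the conclusion of Proposition~\ref{prop:stable}. If a state is $\varepsilon$-accurate and $\delta/\gamma\le\varepsilon\le\varepsilon_0$, then the linear program is feasible and the updated state is $\varepsilon^{1+\sigma}$-accurate.
\end{lemma}

\begin{proof}
Write $x\lesssim y$ for $x\le C_K\varepsilon^{-C/K}y$, where $C$ does not depend on $K$ and neither constant depends on $\varepsilon_0$. The notation is used a bounded number of times. Choosing $K$ large and then $\varepsilon_0$ small, we may therefore assume that each of these factors is at most $\varepsilon^{-\sigma}/2$.

\step{Step 1. The linearization is accurate.}
By the tame bounds and interpolation, $|F^*\hat g-g|_K\lesssim\varepsilon^{-1}$, $|F^*\hat g-g|_6\lesssim\varepsilon$ and $|F|_7\lesssim1$. There are $O(R^\ell)$ frequencies, and $R\lesssim1$. So every $\dot g$ allowed in item (1) satisfies
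\[
|\dot g|_6\lesssim\varepsilon,\qquad|\dot g|_K\lesssim\varepsilon^{-1}.
\]
Pull back by $F$ and apply Taylor's theorem, using Section~\ref{sec:tools}. For all allowed variables, the left side of each constraint equals $\sd_{\hat g^+}(y_i^+,y_j^+)$ up to an error $\lesssim\varepsilon^2$. Likewise, the objective equals $\vol(\hat g^+)-\vol(\hat g)$ up to an error $\lesssim\varepsilon^2$.

\step{Step 2. The truth is a competitor.}
The tensor $F_*g-\hat g$ has $C^0$ norm at most $C\varepsilon$ and $C^K$ norm at most $C/\varepsilon$. Extend it to a periodic function on $\R^\ell$, using a tubular neighborhood of $N$ and a fixed cutoff. For large $C_1$, its Fourier coefficients obey the bounds in item (1). Let $\dot g$ be its truncation to $|\xi|\le R$. The truncation error is at most $C\varepsilon^{-1}R^{\ell-K}\lesssim\varepsilon^3$. Let $z_i$ be the projection of $F(X_i)-y_i$ onto $T_{y_i}N$.

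With these variables, the updated metric and points agree with $F_*g$ and $F(X_i)$ up to a uniform error $\lesssim\varepsilon^2$. By \eqref{eq:H} and Step 1, they satisfy every constraint with slack at least $\varepsilon^{3/2}/2$. Hence the program is feasible, and its optimal solution satisfies
\begin{equation}\label{eq:opt}
\vol(\hat g^+)\ge\vol(g)-\varepsilon^{3/2},\qquad\sd_{\hat g^+}(y_i^+,y_j^+)\le r+\delta+2\varepsilon^{3/2}\quad\text{for }i\sim j.
\end{equation}

\step{Step 3. Applying stability.}
For the optimal solution, put $h=F^*\hat g^+-g$ and $w_i=\exp_{X_i}^{-1}(F^{-1}y_i^+)$. Then $|h|_6\lesssim\varepsilon$ and $|h|_K\lesssim\varepsilon^{-1}$. Also
\[
E:=\max\{\varepsilon,|h|_4,\max_i|w_i|\}\lesssim\varepsilon .
\]
Expand \eqref{eq:opt} around the true metric and positions. Since $\sd_{ij}\ge r-2\delta$ for $i\sim j$, we obtain
\[
\int\tr h\,dx\ge-C\varepsilon^{3/2},\qquad u_{ij}\le C(\delta+\varepsilon^{3/2}).
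\]
As $\delta\le\gamma\varepsilon$, Proposition~\ref{prop:stable} applies to $(h/E,w/E)$ with $\theta=C(\gamma+\varepsilon^{1/2})$. From $\varepsilon\ge1/n$ we get $\gamma\le\varepsilon^{\beta/(4d)}$, and so $\theta^{1/(4d)}\le C\varepsilon^{2\sigma}$. Multiply the resulting vector field by $E$ and apply $\mathcal S_R$. The smoothing changes it by $\lesssim\varepsilon^3$ in $C^1$. We obtain a field $Z$ with
\[
|Z|_6\lesssim\varepsilon,\qquad|Z|_{K+1}\lesssim\varepsilon^{-1},\qquad\|h+\mathcal L_Zg\|+\max_i|w_i-Z(X_i)|\lesssim\varepsilon^{1+2\sigma}.
\]

\step{Step 4. Changing coordinates.}
The map $\Phi(x)=\exp_xZ(x)$ is $C^1$-close to the identity, so it is a diffeomorphism. Put $F^+=F\circ\Phi$. Then
\[
\sd((F^+)^{-1}y_i^+,X_i)\le C|w_i-Z(X_i)|\lesssim\varepsilon^{1+2\sigma},\qquad|\hat g^+|_K+|F^+|_{K+1}\lesssim\varepsilon^{-1}.
\]
The new error in the metric is
\[
(F^+)^*\hat g^+-g=\Phi^*(g+h)-g=h+\mathcal L_Zg+O(|Z|_1^2+|Z|_1|h|_1).
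\]
Its $L^2$ norm is $\lesssim\varepsilon^{1+2\sigma}$ and its $C^K$ norm is $\lesssim\varepsilon^{-1}$. By interpolation, its $C^0$ norm is $\lesssim\varepsilon^{1+2\sigma}$. Finally, $|F^+-F|_4\le C|F|_5|Z|_4\lesssim\varepsilon$, so $|F^+-F|_4\le\varepsilon^{1/2}-\varepsilon^{(1+\sigma)/2}$. By our choice of $K$ and $\varepsilon_0$, these are the four conditions for $\varepsilon^{1+\sigma}$-accuracy.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:all}]
The conclusions of Propositions~\ref{prop:cluster} and~\ref{prop:stable} hold together with high probability. By Lemmas~\ref{lem:init} and~\ref{lem:round}, the algorithm stops after $O(\log\log n)$ rounds at an $\varepsilon$-accurate state with $\varepsilon<\delta/\gamma$. This gives the first two items of Theorem~\ref{thm:main} with error $\varepsilon$. They imply the third with error $C\varepsilon$, because the diameter is bounded. For Theorem~\ref{thm:main},
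\[
\delta/\gamma\le n^{\eta^2}/(ns)\le(ns)^{-1+\eta}.
\]
For Theorem~\ref{thm:all}, $\delta/\gamma\le n^{-\beta_0/2}$.

It remains to check the running time. In each round $\varepsilon\ge1/n$, so the linear program has polynomially many variables and constraints. The proof of Lemma~\ref{lem:round} tolerates errors of order $\varepsilon^2$ in the constraints, the objective and the update. It therefore suffices to compute all data to inverse-polynomial precision. The manifold $N$ is one of finitely many fixed algebraic sets, and $\hat g$ is an explicit metric that is bounded in $C^3$ and uniformly positive. Geodesics can thus be found by a grid search over initial velocities and Euler's method, and integrals by Riemann sums. This takes polynomial time because $d$ is fixed. Rational linear programs are solvable in polynomial time. Outside the good events, we stop the computation when the same time bound is reached.
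\end{proof}

\section{Open Problems}\label{sec:open}
\begin{enumerate}
\item \textbf{Efficiency:} Can the table in Lemma~\ref{lem:init} be replaced by a practical construction?
\item \textbf{Sparser graphs:} Does Theorem~\ref{thm:main} hold at polylogarithmic average degree, with only logarithmic losses?
\item \textbf{Background noise:} When $\rp$ jumps between two positive values, Theorem~\ref{thm:all} gives a polynomial rate. Is $(ns)^{-1+\eta}$ attainable efficiently?
\item \textbf{Less regularity:} What is the optimal rate when only the curvature is bounded, or when $M$ has a boundary?
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:lower}}
Let $\rho=c'/(ns)$ with $c'$ small. Partition $M$ into the Voronoi cells of a maximal $\rho$-separated set. Each cell has diameter at most $2\rho$ and mass at least $c\rho^d$. Draw $X_1'$ from $\mu$ conditioned on the cell of $X_1$. Let $G'$ be generated from $X_1',X_2,\dots,X_n$ with the same variables $\mathcal U_{ij}$. The two experiments have the same law. Each of the following events has probability at least $0.9$.
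\begin{itemize}
\item $G=G'$. Indeed, \eqref{eq:L1} bounds the expected number of differing edges by $Cns\rho$.
\item $\sd(X_1,X_1')\ge c''\rho$ for a small constant $c''$. This follows from the upper bound on the density.
\item $|\sd(X_1,X_j)-\sd(X_1',X_j)|\ge\sd(X_1,X_1')/2$ for some $j\ge2$. By \eqref{eq:var}, each $X_j$ has this property with conditional probability at least $c$.
\end{itemize}
When all three occur, the estimator gives the same output in both experiments and errs by at least $c''\rho/4$ in one of them. It therefore errs by that much in the first experiment with probability at least $0.35$. \qed

\section{Examples where the step function cannot determine the geometry}\label{app:ex}

\subsection{Dimension one}
Let $M=\R/2\mathbb Z$ and $r=0.01$. The increasing map $F(x)=x+\frac r{20}\sin(2\pi x/r)$ commutes with translation by $r$, so it preserves the relation $\sd\le r$. A uniform sample $(X_i)$ and the sample $(F(X_i))$ both have densities bounded above and below. They give the same hard-disc graph, but some of their pairwise distances differ by an amount that does not vanish as $n$ grows.

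\subsection{Ambient distances in any dimension}
Let $d\ge2$ and $t_0\in(0,1)$. For $x,y\in\mathbb S^d$ and small $\epsilon\ge0$, put
\[
k_\epsilon(x,y)=(2+\ip xy)^3-\epsilon(\ip xy-t_0)(x_1-y_1)^2 .
\]
This kernel is symmetric and has degree at most $3$ in each variable. For $\epsilon=0$ it is positive definite on the polynomials of degree at most $3$ on the sphere, and it remains so for small $\epsilon$. Hence $k_\epsilon(x,y)=\ip{\Phi_\epsilon x}{\Phi_\epsilon y}$ for a smooth embedding $\Phi_\epsilon$ into a Euclidean space, and
\[
\|\Phi_\epsilon x-\Phi_\epsilon y\|^2=54-2k_\epsilon(x,y).
\]
Put $r^2=54-2(2+t_0)^3$, which is arbitrarily small when $t_0$ is near $1$. The difference $k_\epsilon(x,y)-(2+t_0)^3$ equals $\ip xy-t_0$ times a factor that is at least $3-4\epsilon$. So the ambient distance is at most $r$ exactly when $\ip xy\ge t_0$, whatever the small value of $\epsilon$. If we sample from the images of the uniform measure, all these embeddings give the same hard-disc graph.

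The induced metric, however, is $27g_{\mathbb S^d}+2\epsilon(1-t_0)\,dx_1^2$. This is a round sphere for $\epsilon=0$ and a non-round ellipsoid for $\epsilon>0$. The intrinsic geometry is therefore not determined, even up to scale.

\end{document}
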